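\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\erf}{erf}
\newcommand{\X}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\hp}{\tfrac{\pi}{2}}

\title{Convergence of axial attention training through order preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Single location regression is a model in which the training of an attention layer can be followed exactly. \citet{pantea} used it to study a simplified axial attention layer. Their main theorem states that, at small inverse temperatures, Projected Gradient Descent recovers the oracle parameters from a generic point of an invariant manifold. We give a short, elementary and self-contained proof of this theorem. In angular coordinates, a gradient step is an order-preserving map of a square. Convergence then follows from the convergence of monotone sequences, and the saddle point is excluded by comparing two trajectories. No descent inequality, Hessian computation or stable manifold theorem is needed. The same argument allows step sizes of order $\lambda^{-3}$ at inverse temperature $\lambda$.
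\end{abstract}

\section{Introduction}

Axial attention \citep{ho} processes a grid of tokens along one axis at a time, and is a component of several foundation models for multivariate time series. A convenient setting for studying how attention is learned is Single Location Regression (SLR), proposed by \citet{marion}. There the response depends on one token at a hidden position, so the layer has to learn a key that finds this token and a value that reads it. \citet{pantea} carried this model over to grids. Their Theorem~5 shows that Projected Gradient Descent (PGD) learns both vectors in a simplified axial layer, for generic initializations on an invariant manifold.

Their proof, the only one we know of, adapts the one given by \citet{marion} for a single axis. It reduces the risk to five and then two scalar variables, and proves a descent inequality for the normalized iteration. It classifies the fixed points using Taylor expansions of nested error functions, and obtains convergence from the connectedness of the set of accumulation points. Finally, it shows that the iteration is injective with non-degenerate Jacobian, computes its spectrum at the saddle point, and applies the center-stable manifold theorem \citep{shub}, as is usual for saddle avoidance \citep{lee}. Most of these tools are designed for general non-convex problems, which leads us to ask: \textit{Does this problem have a structure that makes them unnecessary?}

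It does: a better aligned key speeds up the alignment of the value, and conversely. We turn this observation into a proof as follows.
\begin{itemize}[leftmargin=*]
    \item In Sections~\ref{sec:model} and~\ref{sec:risk}, we recall the model and compute the risk on the invariant manifold. Factoring the inverse temperature out of the predictor leaves only the third moment of a Gaussian variable to evaluate.
    \item In Section~\ref{sec:pgd}, we state the convergence theorem with an explicit meaning for ``generic'': for each initial alignment of the key, at most one initial alignment of the value fails.
    \item In Appendices~\ref{app:risk} and~\ref{app:pgd}, we give the complete proofs. They use only calculus and basic properties of Gaussian vectors.
\end{itemize}

The model, the theorem and the reduction to two alignments are due to \citet{pantea}, building on \citet{marion}. Our reflection argument for invariance is a coordinate-free form of their sign symmetry, and the positive quantity $u_0'$ of Lemma~\ref{lem:risk} is the leading coefficient in their expansion. The use of order comes from the theory of monotone dynamical systems. That theory includes the eventual monotonicity of planar orbits \citep{demottoni,smith}, convergence from almost every initial point \citep{hirsch}, and the description of the basin of a planar saddle as a monotone curve \citep{kulenovic}. We borrow these ideas but invoke none of the theorems. Our contribution is to notice that PGD has this structure here, and that in angular coordinates the saddle can be excluded by one inequality, \eqref{eq:gap}, without linearizing.

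\section{SLR model and axial attention predictor} \label{sec:model}

This section recalls the setting of \citet{pantea}, in their notation.

\paragraph{The model.}
Fix integers $M,N\geq 1$, reals $\ell,\gamma,\epsilon>0$, and orthogonal vectors $k^*,v^*$ on the unit sphere $\Sph\subset\R^d$. A position $(I_0,J_0)$ is drawn from an arbitrary law on $\{1,\dots,M\}\times\{1,\dots,N\}$. Given this position, the tokens $\X=(X_{ij})$ are independent, with $X_{I_0J_0}\sim\mathcal N(\ell k^*,\gamma^2I_d)$ and $X_{ij}\sim\mathcal N(0,I_d)$ elsewhere. The response is
\begin{equation} \tag{SLR}
    Y=X_{I_0J_0}^Tv^*+\xi,
\end{equation}
with $\xi\sim\mathcal N(0,\epsilon^2)$ independent of everything else. The shift $\ell$ has to be nonzero, since otherwise the data do not depend on $k^*$.

\paragraph{The predictor.}
For a key $k$, a value $v$ and inverse temperatures $\lambda_r,\lambda_c>0$, the layer first aggregates each row and then combines the rows:
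\begin{equation} \label{eq:T}
    T^{(k,v)}(\X)=\sum_{i=1}^M\erf\Big(\lambda_c\sum_{l=1}^N\erf(\lambda_rX_{il}^Tk)\,X_{il}^Tk\Big)\sum_{j=1}^N\erf(\lambda_rX_{ij}^Tk)\,X_{ij}^Tv,
\end{equation}
where $\erf(x)=\frac{2}{\sqrt\pi}\int_0^xe^{-y^2}\,\mathrm dy$. Throughout, $\tau>0$ is fixed, $\lambda_r=\lambda$ and $\lambda_c=\tau\lambda$.

\section{Analysis of the risk} \label{sec:risk}

The training objective is
\[
    \cR(k,v)\coloneqq\E\big[(Y-T^{(k,v)}(\X))^2\big].
\]
It is smooth on $(\R^d)^2$, since $\erf$ and all its derivatives are bounded and Gaussian variables have moments of every order. We need its values only on
\[
    \cM\coloneqq\big\{(k,v)\in(\Sph)^2 \;\big|\; k^Tv^*=v^Tk^*=k^Tv=0\big\},
\]
where they depend on the alignments $\kappa=k^Tk^*$ and $\nu=v^Tv^*$. Primes denote derivatives in $\kappa$.

\begin{lemma} \label{lem:risk}
There are functions $u_\lambda(\kappa)$ and $s_\lambda(\kappa)$, smooth in $(\lambda,\kappa)\in\R^2$ and determined by $\tau,\ell,\gamma,M,N$, such that on $\cM$,
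\begin{equation} \label{eq:risk}
    \cR(k,v)=\cR^<(\kappa,\nu)\coloneqq\epsilon^2+\gamma^2-\lambda^3\nu\,u_\lambda(\kappa)+\lambda^6s_\lambda(\kappa).
\end{equation}
Moreover, $u_\lambda$ is odd, $s_\lambda$ is even, and $u_0'>0$ everywhere.
\end{lemma}

The proof is in Appendix~\ref{app:risk}. By continuity and compactness, we can fix $\bar\lambda>0$ such that
\begin{equation} \label{eq:threshold}
    u_\lambda'(\kappa)>\lambda^3|s_\lambda'(\kappa)|\qquad\text{for all }\lambda\in[0,\bar\lambda],\ \kappa\in[-1,1].
\end{equation}
This inequality is the only reason for taking the inverse temperatures small.

\section{Gradient descent dynamics} \label{sec:pgd}

With step size $\alpha>0$ and $\mathrm{Proj}(x)=x/\|x\|_2$, PGD is the iteration
\begin{equation} \label{eq:pgd}
\begin{aligned}
    k_{t+1}&=\mathrm{Proj}\big(k_t-\alpha(I_d-k_tk_t^T)\nabla_k\cR(k_t,v_t)\big),\\
    v_{t+1}&=\mathrm{Proj}\big(v_t-\alpha(I_d-v_tv_t^T)\nabla_v\cR(k_t,v_t)\big).
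\end{aligned}
\end{equation}
We write $\kappa_t=k_t^Tk^*$ and $\nu_t=v_t^Tv^*$.

\begin{theorem} \label{thm:main}
Let $\tau>0$. There exist $\bar\lambda,c>0$, depending only on $\tau,\ell,\gamma,M,N$, with the following property. For $\lambda_r=\lambda\in(0,\bar\lambda)$, $\lambda_c=\tau\lambda$ and $0<\alpha\leq c\lambda^{-3}$, there is a Borel set $E\subset[-1,1]^2$ such that, for every $(k_0,v_0)\in\cM$ with $(\kappa_0,\nu_0)\notin E$,
\[
    (k_t,v_t)\to\pm(k^*,v^*)\quad\text{as }t\to\infty.
\]
The set $E$ has at most one point on each line $\{\kappa=\mathrm{const}\}$, and therefore has Lebesgue measure zero. Its only points on the boundary of the square are $\pm(1,-1)$.
\end{theorem}

Taking $\bar\alpha=c\bar\lambda^{-3}$ gives Theorem~5 of \citet{pantea}: one step size bound $\bar\alpha$ ensures generic convergence for all $\lambda<\bar\lambda$.

\medskip\noindent\textbf{Remark 1 (Generic initializations).}
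\citet{pantea} establish genericity by showing that the exceptional alignments form a null subset of the square, as above. For $d\geq3$, the exceptional initializations are also null for the surface measure on $\cM$ itself; see Appendix~\ref{app:final}. For $d=2$, the set $\cM$ consists of four points, all fixed by PGD.

\medskip
The proof, given in Appendix~\ref{app:pgd}, rests on the following picture. Write $\kappa=\sin a$ and $\nu=\sin b$. Angles of the same sign reinforce each other until they reach the oracle. So, apart from three fixed points, an exceptional trajectory has angles of opposite signs that both tend to zero. Two such trajectories with the same initial $a$ would stay ordered, and the gap between their values of $b$ could never shrink. They cannot both tend to zero.

\section{Conclusion and discussion}

We have derived the convergence theorem for the simplified axial attention layer from a symmetry, the inequality \eqref{eq:threshold}, and a comparison of trajectories. The dynamical part, Proposition~\ref{prop:planar}, makes no reference to $\erf$ or to the architecture, so it may be of use for other predictors that are linear in the value.

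The scope remains that of the original theorem: population risk, constant small inverse temperatures, and initialization on $\cM$. Away from $\cM$ three more alignments enter the dynamics, and we do not know whether any useful order is preserved there.

\begin{thebibliography}{9}

\bibitem[de Mottoni and Schiaffino(1981)]{demottoni}
P.~de Mottoni and A.~Schiaffino.
Competition systems with periodic coefficients: a geometric approach.
\emph{Journal of Mathematical Biology}, 11:319--335, 1981.

\bibitem[Hirsch(1985)]{hirsch}
M.~W. Hirsch.
Systems of differential equations that are competitive or cooperative II: Convergence almost everywhere.
\emph{SIAM Journal on Mathematical Analysis}, 16:423--439, 1985.

\bibitem[Ho et~al.(2019)]{ho}
J.~Ho, N.~Kalchbrenner, D.~Weissenborn, and T.~Salimans.
Axial attention in multidimensional transformers.
arXiv:1912.12180, 2019.

\bibitem[Kulenovi\'c and Merino(2006)]{kulenovic}
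M.~R.~S. Kulenovi\'c and O.~Merino.
Competitive-exclusion versus competitive-coexistence for systems in the plane.
\emph{Discrete and Continuous Dynamical Systems B}, 6:1141--1156, 2006.

\bibitem[Lee et~al.(2017)]{lee}
J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan, and B.~Recht.
First-order methods almost always avoid saddle points.
arXiv:1710.07406, 2017.

\bibitem[Marion et~al.(2025)]{marion}
P.~Marion, R.~Berthier, G.~Biau, and C.~Boyer.
Attention layers provably solve single-location regression.
In \emph{International Conference on Learning Representations}, 2025. arXiv:2410.01537.

\bibitem[Pantea and Dieuleveut(2026)]{pantea}
A.~T. Pantea and A.~Dieuleveut.
Understanding axial attention in TSFMs through single location regression.
arXiv:2610.40188, 2026.

\bibitem[Shub(1987)]{shub}
M.~Shub.
\emph{Global Stability of Dynamical Systems}.
Springer, 1987.

\bibitem[Smith(1998)]{smith}
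H.~L. Smith.
Planar competitive and cooperative difference equations.
\emph{Journal of Difference Equations and Applications}, 3:335--357, 1998.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:risk}} \label{app:risk}

Write $\erf(x)=x\varphi(x)$, where $\varphi(x)=\frac{2}{\sqrt\pi}\int_0^1e^{-x^2y^2}\,\mathrm dy$ is even and bounded, with bounded derivatives of every order. With $Z_{ij}=X_{ij}^Tk$, the predictor \eqref{eq:T} becomes
\[
    T^{(k,v)}(\X)=\lambda^3\sum_{i,j}w_{ij}\,X_{ij}^Tv,
\]
where
\[
    w_{ij}=\tau\,Z_{ij}\varphi(\lambda Z_{ij})\,q_i\,\varphi(\tau\lambda^2q_i),
    \qquad q_i=\sum_{l=1}^NZ_{il}^2\,\varphi(\lambda Z_{il}).
\]
Permuting rows or columns does not change the predictor, so we may take $(I_0,J_0)=(1,1)$. Then $Z_{11}=\ell\kappa+\gamma G_{11}$ and $Z_{ij}=G_{ij}$ elsewhere, with $G_{ij}$ independent standard Gaussian variables, and
\[
    Y-T^{(k,v)}(\X)=\xi+X_{11}^T(v^*-\lambda^3w_{11}v)-\lambda^3\sum_{(i,j)\neq(1,1)}w_{ij}X_{ij}^Tv.
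\]
On $\cM$, both $v$ and $v^*$ are orthogonal to $k^*$ and to $k$. The projections of the tokens on $v$ and $v^*$ are thus centered and independent of $Z$. Given $Z$, the terms above are therefore independent and centered. Adding their variances and averaging over $Z$ gives \eqref{eq:risk}, with
\[
    u_\lambda(\kappa)=2\gamma^2\,\E[w_{11}],\qquad
    s_\lambda(\kappa)=\E\Big[\gamma^2w_{11}^2+\sum_{(i,j)\neq(1,1)}w_{ij}^2\Big].
\]
These formulas make sense for all $(\lambda,\kappa)\in\R^2$. They define smooth functions, because $w_{ij}$ and each of its derivatives in $(\lambda,\kappa)$ are bounded by a polynomial in $G$, locally uniformly in $(\lambda,\kappa)$. Replacing $(\kappa,G)$ by $(-\kappa,-G)$ changes the sign of every $w_{ij}$, so $u_\lambda$ is odd and $s_\lambda$ is even. Finally,
\[
    u_0(\kappa)=2\gamma^2\tau\varphi(0)^3\,\E\Big[Z_{11}\sum_{l=1}^NZ_{1l}^2\Big]
    =2\gamma^2\tau\varphi(0)^3\big(\ell^3\kappa^3+(3\gamma^2+N-1)\ell\kappa\big),
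\]
which has a positive derivative. \qed

\section{Proof of Theorem~\ref{thm:main}} \label{app:pgd}

The theorem follows from two results, which we state first and prove in the next subsections. On the square $D=[-\hp,\hp]^2$, define
\begin{equation} \label{eq:g}
    g(a,b)=\Big(a+\arctan\big(P(a,b)\cos a\big),\ \ b+\arctan\big(Q(a)\cos b\big)\Big),
\end{equation}
where $P$ and $Q$ are $-\alpha\,\partial_\kappa\cR^<$ and $-\alpha\,\partial_\nu\cR^<$ evaluated at $(\sin a,\sin b)$:
\begin{equation} \label{eq:PQ}
    P(a,b)=\alpha\lambda^3\big(u_\lambda'(\sin a)\sin b-\lambda^3s_\lambda'(\sin a)\big),
    \qquad Q(a)=\alpha\lambda^3u_\lambda(\sin a).
\end{equation}
The first result says that $g$ is a PGD step written in angles.

\begin{lemma} \label{lem:angles}
Suppose that $(k_t,v_t)\in\cM$ and $(\kappa_t,\nu_t)=(\sin a,\sin b)$ with $(a,b)\in D$. Then $(k_{t+1},v_{t+1})\in\cM$ and $(\kappa_{t+1},\nu_{t+1})=(\sin g_1(a,b),\sin g_2(a,b))$.
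\end{lemma}

The second describes the orbits of any such map.

\begin{proposition} \label{prop:planar}
Let $g$ be given by \eqref{eq:g}, for $\mathcal C^1$ functions $P$ and $Q$ such that, on $D$:
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=*]
    \item $P(-a,-b)=-P(a,b)$ and $Q(-a)=-Q(a)$;
    \item $Q$ is strictly increasing, and $P$ is strictly increasing in $b$;
    \item $P(a,\hp)>0$ for all $a$;
    \item the four partial derivatives of $g-\mathrm{id}$ are at most $1/3$ in absolute value.
\end{enumerate}
Then $g(D)\subset D$. Let $B$ be the set of points whose orbit converges to neither of the corners $\pm(\hp,\hp)$. Then $B$ has at most one point on each line $\{a=\mathrm{const}\}$, and its only points on the boundary of $D$ are $\pm(\hp,-\hp)$.
\end{proposition}

\subsection{Proof of Lemma~\ref{lem:angles}}

Let $K=\mathrm{span}(k_t,k^*)$ and $V=K^\perp$. Then $v_t,v^*\in V$, and every pair of unit vectors in $K\times V$ belongs to $\cM$. Let $O$ be the reflection equal to $I_d$ on $K$ and to $-I_d$ on $V$. The substitution $(X_{ij},\xi)\mapsto(OX_{ij},-\xi)$ preserves the law of the data given $(I_0,J_0)$. It turns $Y$ into $-Y$, and $T^{(k,v)}$ into $T^{(Ok,Ov)}=-T^{(Ok,-Ov)}$. Hence
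\[
    \cR(k,v)=\cR(Ok,-Ov)\qquad\text{for all }k,v\in\R^d.
\]
Differentiating at $(k_t,v_t)=(Ok_t,-Ov_t)$ gives $\nabla_k\cR=O\nabla_k\cR$ and $\nabla_v\cR=-O\nabla_v\cR$, that is, $\nabla_k\cR\in K$ and $\nabla_v\cR\in V$.

The projected gradients in \eqref{eq:pgd} are thus tangent to the unit spheres of $K$ and $V$. They can therefore be computed from the restriction of $\cR$ to the product of these spheres, which is \eqref{eq:risk}. This gives
\[
    k_{t+1}=\mathrm{Proj}\big(k_t+P\,(k^*-\kappa_tk_t)\big)\in K,\qquad
    v_{t+1}=\mathrm{Proj}\big(v_t+Q\,(v^*-\nu_tv_t)\big)\in V,
\]
with $P=P(a,b)$ and $Q=Q(a)$. In particular, $(k_{t+1},v_{t+1})\in\cM$. The vector $k^*-\kappa_tk_t$ is orthogonal to $k_t$ and has norm $\cos a$, so
\[
    \kappa_{t+1}=\frac{\sin a+P\cos^2a}{\sqrt{1+P^2\cos^2a}}=\sin\big(a+\arctan(P\cos a)\big).
\]
The same computation gives $\nu_{t+1}$. \qed

\subsection{Proof of Proposition~\ref{prop:planar}}

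We order $\R^2$ coordinatewise and write $x_t=(a_t,b_t)$ for an orbit of $g$. By (H1) and (H2), the map $g$ is odd, $Q(a)$ has the sign of $a$, and $P(0,b)$ has the sign of $b$.

\paragraph{Step 1. The map preserves order.}
Each coordinate of $g$ is nondecreasing in its own variable by (H4), and in the other variable by (H2). Thus $x\leq y$ implies $g(x)\leq g(y)$. Since $g$ fixes the origin and the four corners, it maps $D$ into $D$, and the quadrant $C=[0,\hp]^2$ into $C$. Also, a coordinate equal to $\pm\hp$ never moves.

\paragraph{Step 2. Orbits in the right half converge.}
Suppose that $a_t\geq0$ for all $t$ and that $x_0\neq(\hp,-\hp)$. We claim that $x_t$ tends to $0$ or to $(\hp,\hp)$.

Since $Q(a_t)\geq0$, the sequence $b_t$ is nondecreasing and has a limit $b_\infty$. If $a_t$ also has a limit $a_\infty$, then its increments tend to zero, so
\begin{equation} \label{eq:limit}
    P(a_\infty,b_\infty)\cos a_\infty=0.
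\end{equation}
There are three cases.
\begin{itemize}[leftmargin=*]
    \item If $|b_\infty|<\hp$, then $b_{t+1}-b_t\to0$ forces $Q(a_t)\to0$, hence $a_t\to0$. Now \eqref{eq:limit} gives $b_\infty=0$.
    \item If $b_\infty=\hp$, then $P(a_t,b_t)>0$ for large $t$, by (H3) and compactness. So $a_t$ is eventually nondecreasing, and its limit is $\hp$ by \eqref{eq:limit} and (H3).
    \item If $b_\infty=-\hp$, then $b_t=-\hp$ for all $t$. As $P(\cdot,-\hp)<0$ by (H1) and (H3), the sequence $a_t\geq0$ is nonincreasing, and its limit is $\hp$ by \eqref{eq:limit}. Hence $x_0=(\hp,-\hp)$, which was excluded.
\end{itemize}

\paragraph{Step 3. Exceptional orbits keep opposite signs.}
An orbit starting in $C\setminus\{0\}$ stays in $C$ and has $b_t\geq b_1>0$ for $t\geq1$. By Step~2, it tends to $(\hp,\hp)$. Since $B=-B$, it follows that $B\subset\{0\}\cup\{ab<0\}$.

Next, (H4) and $g(0)=0$ give $\|g(x)-x\|_1\leq\frac23\|x\|_1$, so one step cannot reverse the signs of both coordinates. As $g(B)\subset B$, an orbit with $x_0\in B$ and $a_0\geq0$ therefore satisfies
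\begin{equation} \label{eq:signs}
    a_t\geq0\geq b_t\qquad\text{for all }t.
\end{equation}
By Step~2, it is either the fixed corner $(\hp,-\hp)$ or it tends to $0$. An orbit starting on the boundary of $D$ stays there, so the only boundary points of $B$ are $\pm(\hp,-\hp)$.

\paragraph{Step 4. Comparison of two exceptional orbits.}
Suppose that $(a_0,b_0)$ and $(\tilde a_0,\tilde b_0)$ belong to $B$, with $a_0=\tilde a_0$ and $b_0<\tilde b_0$. By symmetry we may assume $a_0\geq0$. By Step~3, we have $a_0<\hp$ and both orbits tend to $0$. By Step~1 and \eqref{eq:signs}, for all $t$,
\[
    0\leq a_t\leq\tilde a_t\qquad\text{and}\qquad b_t\leq\tilde b_t\leq0.
\]
Hence $0\leq Q(a_t)\leq Q(\tilde a_t)$ and $0\leq\cos b_t\leq\cos\tilde b_t$, and \eqref{eq:g} gives
\begin{equation} \label{eq:gap}
    \tilde b_{t+1}-b_{t+1}\geq\tilde b_t-b_t.
\end{equation}
The gap thus stays at least $\tilde b_0-b_0>0$, although both sequences tend to $0$. This is a contradiction. \qed

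\subsection{Final details} \label{app:final}

Let $0<\lambda<\bar\lambda$, with $\bar\lambda$ as in \eqref{eq:threshold}, and take $P$ and $Q$ from \eqref{eq:PQ}. The parities in Lemma~\ref{lem:risk} give (H1), and \eqref{eq:threshold} gives (H2) and (H3). The functions $P\cos a$ and $Q\cos b$ equal $\alpha\lambda^3$ times smooth functions of $(\lambda,a,b)$. Let $L>0$ bound the first partial derivatives of the latter on the compact set $[0,\bar\lambda]\times D$. Since $\arctan$ is $1$-Lipschitz, (H4) holds whenever $\alpha\lambda^3\leq c\coloneqq1/(3L)$.

Proposition~\ref{prop:planar} therefore applies. The set $B$ is Borel, because it is defined by a convergence condition on the continuous maps $g^t$. So $E=\{(\sin a,\sin b)\mid(a,b)\in B\}$ is a Borel set of the form stated in the theorem. By Lemma~\ref{lem:angles} and induction, $(\kappa_t,\nu_t)=(\sin a_t,\sin b_t)$ for an orbit of $g$ in $D$. If $(\kappa_0,\nu_0)\notin E$, then $(\kappa_t,\nu_t)\to\pm(1,1)$, which for unit vectors means $(k_t,v_t)\to\pm(k^*,v^*)$. This proves Theorem~\ref{thm:main}. \qed

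\paragraph{Justification of Remark 1.}
The points of $\cM$ with $|\kappa|,|\nu|<1$ are parametrized diffeomorphically by
\[
    k=\kappa k^*+\sqrt{1-\kappa^2}\,e,\qquad v=\nu v^*+\sqrt{1-\nu^2}\,f,
\]
where $(\kappa,\nu)\in(-1,1)^2$ and $(e,f)$ is an orthonormal pair in $\{k^*,v^*\}^\perp$. The rest of $\cM$, where $k=\pm k^*$ or $v=\pm v^*$, is a union of four spheres of dimension $d-2$. For $d\geq4$, the first part has dimension $2d-5>d-2$ and carries all the surface measure, and the preimage of $E$ in it is null by Fubini's theorem. For $d=3$, the first part is empty. Then $\cM$ is a union of four circles lying over the boundary of the square, and the only exceptional initializations are the two points $\pm(k^*,-v^*)$.

\end{document}
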